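# Partitioning a Graph into Single-Center Subgraphs with Flat Service Costs: Algorithms and Linear Programs Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected graph has $p$ centers and $m$ other vertices, called units. Every unit-center pair has a cost, and the graph must be split, at minimum total cost, into connected parts with one center each. On trees this problem is known to have a linear time algorithm and an integral linear program of linear size. We extend both results by means of the *largeur d'arborescence* of the graph $H$ induced by the units, a width parameter equal to 1 on forests. For fixed $k$, a given decomposition of $H$ of width $k$ yields an $O(mp^k)$ algorithm and an integral linear program of size $O(mp^k)$. For every $k\ge2$ we prove that no exact linear formulation has a smaller exponent in the worst case, and that an algorithm with a smaller exponent would refute the $(k+1)$-Orthogonal Vectors conjecture. We also determine the minor-closed classes of graphs $H$ that admit formulations of size $O(mp)$: they are the classes whose blocks have bounded size. In every other minor-closed class, some instances need $(mp)^{3/2-o(1)}$ inequalities.

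**Keywords:** graph partitioning; connected partition; largeur d'arborescence; dynamic programming; integral polytope; extension complexity

## 1. INTRODUCTION

Throughout, $G=(V,E)$ is a connected graph on $n$ vertices and $S\subset V$ is a set of $p\ge1$ *centers*. The $m=n-p$ vertices of $U=V\setminus S$ are the *units*, and $H=G-S$ is the graph they induce. Serving unit $i$ from center $s$ costs $c_{is}\in\mathbb R$. An assignment $\lambda:U\to S$ is *consistent* if $\{s\}\cup\lambda^{-1}(s)$ induces a connected subgraph for every center $s$. We call $\lambda(i)$ the *label* of $i$.

**Minimum Cost Centered Partition Problem (MCP):** Find a consistent assignment $\lambda$ that minimizes $\sum_{i\in U}c_{i\lambda(i)}$.

Encode $\lambda$ by setting $y_{is}=1$ if $\lambda(i)=s$ and $y_{is}=0$ otherwise. Let $P(G,S)$ be the convex hull of these vectors over all consistent assignments. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system that projects onto $P$.

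The problem models the design of service zones and electoral districts. It is NP-hard already with two centers [10]. Apollonio, Lari, Ricca, Simeone, and Puerto [3] solved it on trees in $O(np)$ time and described $P(G,S)$ for trees by $O(np)$ constraints. Related integrality results for packing subtrees go back to Bárány, Edmonds, and Wolsey [4]. But a river may have islands and a cable network may have rings, so one would like to know what cycles cost.

The closest later work concerns connected clustering. Eube et al. [13] treated trees, and Eube and Röglin [14] gave $n^{O(k)}$ algorithms for graphs of treewidth $k$. With $p$ prescribed centers, their method stores $p^{k+1}$ labelings for each bag. The same power appears in the formulations of Kolman and Koutecký for constraint satisfaction [17]. On trees this power is $p^2$, so these bounds do not contain the result of [3]. As for lower bounds, Aboulker et al. [1] related treewidth to the extension complexity of the correlation polytope, up to a constant factor in the exponent. Kolman and Tiwary [18] proved superpolynomial bounds for centered partitions with a min-max objective.

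We use instead the *largeur d'arborescence* $\operatorname{la}(H)$ of Colin de Verdière [9]. It is the least $k$ such that $H$ is a minor of the Cartesian product of a tree and $K_k$, and it equals either the treewidth or the treewidth plus one. For fixed $k$ we prove the following.

1. Given a decomposition witnessing $\operatorname{la}(H)\le k$, MCP has an integral formulation of size $O(mp^k)$ and an $O(mp^k)$ algorithm (Theorems 1 and 2). The case $k=1$ recovers the bounds of [3], with auxiliary variables in the formulation. It covers every graph in which the centers meet all cycles. For pathwidth $k$, the result saves a factor $p$ over the bag-by-bag bound.
2. For $k\ge2$ and $\varepsilon>0$, there are instances with $\operatorname{la}(H)\le k$ and $\operatorname{xc}(P(G,S))\ge np^{k-\varepsilon}$. There are also instances of treewidth at most $k$ that need $np^{k+1-\varepsilon}$ inequalities (Theorem 3). These bounds are unconditional.
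3. When $H$ ranges over a minor-closed class, size $O(mp)$ is possible exactly if the blocks have bounded size. Otherwise some instances need $(mp)^{3/2-o(1)}$ inequalities (Theorem 4).
4. For $k\ge2$, an $O(np^{k-\varepsilon})$ algorithm for the instances in item 1 would refute the $(k+1)$-Orthogonal Vectors conjecture (Theorem 5).

We do not address the computation of $\operatorname{la}(H)$ itself. Corollary 1 lists cases in which no decomposition needs to be supplied. Additions and comparisons of costs count as single steps, and edges between centers are never read. We write $[q]=\{1,\dots,q\}$, and $[\,\cdot\,]$ around a statement denotes its indicator.

Section 2 develops the linear program and Section 3 the algorithm. Section 4 contains the lower bounds.

## 2. LINEAR PROGRAMMING MODELS FOR TREE-LIKE GRAPHS

We first describe $H$ by a sequence of elementary operations, and then read a linear program off this description. Call a set of units with a common label $s$ *anchored* if one of them is adjacent to $s$.

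**Lemma 1.** *An assignment $\lambda$ is consistent if and only if there is $F\subseteq E(H)$ such that every component of $(U,F)$ has a constant label and is anchored. One may take $F$ to be a forest.*

*Proof.* If $\lambda$ is consistent, every component of $H[\lambda^{-1}(s)]$ contains a neighbor of $s$. Take a spanning tree of each such component. Conversely, given $F$, every unit reaches its center through units with the same label. ∎

### 2.1. Construction Plans

A *$k$-plan* for $H$ is a sequence of nodes. Node $t$ carries a set $V_t\subseteq U$, a set $X_t\subseteq V_t$ of at most $k$ *terminals*, and a family $\mathcal F_t$ of subsets of $E(H[V_t])$. It arises from at most two distinct earlier nodes, its *children*, by one of the operations below. Primes denote the data of the children, and data not mentioned are inherited.

- *Start:* $V_t=X_t=\emptyset$ and $\mathcal F_t=\{\emptyset\}$.
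- *Introduce* $v\notin V'$: add $v$ to $V'$ and to $X'$.
- *Forget* $u\in X'$: remove $u$ from $X'$.
- *Link* $uv\in E(H)$, where $u,v\in X'$: add $uv$ to every member of $\mathcal F'$.
- *Slide* along $uv\in E(H)$, where $u\in X'$ and $v\notin V'$: add $v$ to $V'$, replace $u$ by $v$ in $X'$, and add $uv$ to every member of $\mathcal F'$.
- *Join*, where $X'=X''=V'\cap V''$: put $V_t=V'\cup V''$ and $\mathcal F_t=\{F'\cup F'':F'\in\mathcal F',\,F''\in\mathcal F''\}$.
- *Choice*, where $V'=V''$ and $X'=X''$: put $\mathcal F_t=\mathcal F'\cup\mathcal F''$.

The last node must have vertex set $U$ and no terminals, and its family must contain every forest of $H$. The families serve only the analysis and are never computed.

An *optional link* is a choice between linking and doing nothing. An *optional slide* is a choice between sliding along $uv$, and forgetting $u$ and then introducing $v$. This last construction saves the factor $p$. If the edge $uv$ is used, its ends share a label. If it is not used, their labels do not interact. Hence the two labels never have to be enumerated together.

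A *loose tree-decomposition* [20] of $H$ is a tree $T$ with bags $\chi(t)\subseteq U$ satisfying three conditions.

- (L1) The bags containing any given unit form a nonempty subtree.
- (L2) Every edge of $H$ lies in a bag or is *marginal* for some edge $tt'$ of $T$, meaning that it joins $\chi(t)\setminus\chi(t')$ to $\chi(t')\setminus\chi(t)$.
- (L3) Every edge of $T$ has at most one marginal edge.

The *width* is the size of a largest bag. Mescoff, Paul, and Thilikos proved that the minimum width is $\operatorname{la}(H)$ [20, Lemma 6]. Contracting an edge of $T$ whose bags are nested, and keeping the larger bag, preserves (L1)–(L3). We therefore assume that there is no such edge. After rooting $T$, every bag contains a unit that is absent from its parent, so there are at most $m$ bags.

**Lemma 2.** *A loose tree-decomposition of width $k$ yields a $k$-plan with $O(k^2m)$ nodes.*

*Proof.* Let $W_t$ be the union of the bags at or below $t$. Working upward, we build for each $t$ a node with vertex set $W_t$ and terminals $\chi(t)$, whose family consists of all subsets of $E(H[W_t])$.

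Take the node built for a child $t'$ of $t$. Suppose that $tt'$ has a marginal edge $uv$, with $u\in\chi(t')$. Forget the units of $\chi(t')\setminus\chi(t)$ other than $u$, slide optionally along $uv$, and introduce the missing units of $\chi(t)$. If there is no marginal edge, only forget and introduce. At most $k$ terminals are ever present.

By (L1), the added units are new, and the vertex sets obtained from different children meet exactly in $\chi(t)$. Join these nodes; if $t$ is a leaf, introduce $\chi(t)$ into a start node instead. Then add an optional link for each edge inside $\chi(t)$.

By (L1) and (L2), every edge of $H[W_t]$ lies in a bag at or below $t$, or is marginal for a tree edge below $t$. So the family is as claimed. Finally, forget the root bag. ∎

**Lemma 3.** *If every block of $H$ has at most $\tau$ spanning trees, then $H$ has a 1-plan with $O(\tau m)$ nodes.*

*Proof.* Root each component of $H$, and say that a block hangs from its vertex nearest to the root. Let $D_v$ consist of $v$ and the sets $D_w$, for all $w\ne v$ in blocks hanging from $v$. Working upward, we build a node $t_v$ with vertex set $D_v$ and terminal $v$, whose family contains every forest of $H[D_v]$.

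Let $B$ hang from $v$, and let $R$ be a spanning tree of $B$ rooted at $v$. Process $R$ from its leaves. At a vertex $w$, slide optionally to $w$ from the node obtained at each child of $w$, and join the results. If $w\neq v$, include $t_w$ in this join.

The node obtained at $v$ has a vertex set independent of $R$, so we may take a choice over all $R$. Every forest of $B$ extends to a spanning tree of $B$, so no forest is lost. To obtain $t_v$, join the nodes of all blocks hanging from $v$ with a node that introduces $v$.

Finally, forget the roots and join the components. Block $B$ contributes $O(\tau|B|)$ nodes, and the block sizes sum to $O(m)$. ∎

### 2.2. An Integral Formulation

A *partial solution* at node $t$ is a pair $(F,\lambda)$, with $F\in\mathcal F_t$ and $\lambda:V_t\to S$, such that $\lambda$ is constant on each component of $(V_t,F)$ and every component without a terminal is anchored. Its *state* records:

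- the node $t$ and the labels of its terminals;
- the partition of $X_t$ induced by the components;
- which parts belong to anchored components.

States of this kind are standard; see [14].

A *rule* produces a state at $t$, its *head*, from at most two states at the children, its *tail*. The rules are as follows. Whenever parts are merged, the result is anchored if any of them was.

- *Start:* produce the empty state from an empty tail.
- *Introduce $v$:* for any $s\in S$, add a part $\{v\}$ with label $s$, anchored exactly if $vs\in E$.
- *Forget $u$:* provided that $\{u\}$ is not an unanchored part, delete $u$, discarding its part if this becomes empty.
- *Link $uv$:* provided that $u$ and $v$ have equal labels, merge their parts.
- *Slide along $uv$:* let $v$ take the place and label of $u$. The part becomes anchored if $v$ is adjacent to that center.
- *Join:* provided that the two labelings agree, merge overlapping parts.
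- *Choice:* copy a state of either child.

A forget or slide rule *charges* the pair $(u,s)$, where $s$ is the label of $u$. A *derivation* of a state consists of a rule with that head, together with derivations of its tail states.

**Lemma 4.** *Every derivation of a state $\sigma$ at $t$ defines a partial solution $(F,\lambda)$ with state $\sigma$. It charges exactly the pairs $(i,\lambda(i))$ with $i\in V_t\setminus X_t$, once each. Every partial solution at $t$ arises in this way.*

*Proof.* Use induction along the plan. Start, introduce, and choice are immediate.

A link changes only components that contain terminals, and it preserves constancy of labels exactly when the two labels agree. A slide adds the leaf $v$ to the component of $u$. This forces $\lambda(v)=\lambda(u)$, and the component still contains a terminal. At a join the two vertex sets meet only in terminals. Hence components without terminals are unchanged, and the others merge as their parts do.

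A component can therefore lose its last terminal only at a forget node, where the rule requires precisely that it be anchored. So partial solutions of the children that satisfy the rule combine into one at $t$, with the stated head. Conversely, every partial solution at $t$ restricts to such partial solutions of the children.

A unit is charged when it ceases to be a terminal. At a join the sets $V'\setminus X'$ and $V''\setminus X''$ are disjoint, so no unit is charged twice. ∎

The last node has a single state $\sigma^*$. By Lemmas 1 and 4, the assignments charged by derivations of $\sigma^*$ are exactly the consistent ones.

Discard all states without a derivation, and all rules that mention them. With one variable $x_\rho$ for each remaining rule $\rho$, consider

$$
\begin{array}{lll}
\min & \sum_{i\in U}\sum_{s\in S}c_{is}y_{is}\\[3pt]
& \sum_{\rho:\ \operatorname{head}(\rho)=\sigma}x_\rho-\sum_{\rho:\ \sigma\in\operatorname{tail}(\rho)}x_\rho=[\sigma=\sigma^*] & \text{for all states }\sigma,\\[3pt]
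& y_{is}=\sum_{\rho\text{ charges }(i,s)}x_\rho & i\in U,\ s\in S,\\[3pt]
& x\ge0 .
\end{array}\tag{1}
$$

This passage from a recursion to a linear program is due to Martin, Rardin, and Campbell [19]. We include the short proof.

**Theorem 1.** *For a $k$-plan with $\nu$ nodes, the feasible region of (1) is an integral polytope that projects onto $P(G,S)$. It has at most $(2k)^{2k}\nu p^k$ inequalities. In particular, for fixed $k$ and $\operatorname{la}(H)\le k$, MCP has an integral formulation with $O(mp^k)$ variables and constraints.*

*Proof.* The vector counting the uses of each rule in a derivation of $\sigma^*$ is feasible. Give the rules arbitrary real weights $\omega_\rho$, and let $z(\sigma)$ be the least weight of a derivation of $\sigma$. Then

$$
z(\sigma)=\min_{\rho:\ \operatorname{head}(\rho)=\sigma}\Big\{\omega_\rho+\sum_{\sigma'\in\operatorname{tail}(\rho)}z(\sigma')\Big\}.\tag{2}
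$$

For every feasible $x$ it follows that

$$
\sum_\rho \omega_\rho x_\rho\ \ge\ \sum_\rho x_\rho\Big(z(\operatorname{head}(\rho))-\sum_{\sigma'\in\operatorname{tail}(\rho)}z(\sigma')\Big)=z(\sigma^*).
$$

Thus every linear function is minimized at one of the finitely many counting vectors, and the feasible region is their convex hull. These vectors project onto the consistent assignments.

A node has at most $p^k$ labelings. For each labeling there are at most $(2k)^k$ ways to choose a partition and its anchored parts. A join rule is specified by one labeling and two such choices, and no other operation has more rules than this count allows. Lemma 2 gives the last assertion. ∎

## 3. A COMBINATORIAL ALGORITHM

Put $\omega_\rho=c_{is}$ if $\rho$ charges $(i,s)$, and $\omega_\rho=0$ if it charges nothing. Recursion (2) then solves MCP without linear programming.

```
algorithm PLAN-MCP
input:  an instance (G, S, c) and a k-plan for H
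output: a consistent assignment of minimum cost
begin
  for each node t, in the order of the plan, do
    compute z by (2) for all states at t, storing a best rule
    (z is infinite if no rule applies);
  follow the stored rules from σ*, visiting each state at most once;
  assign i to s whenever one of these rules charges (i, s);
end
```

**Theorem 2.** *Given a $k$-plan with $\nu$ nodes, PLAN-MCP solves MCP in $(2k)^{O(k)}\nu p^k$ time. In particular, for fixed $k$, MCP is solved in $O(mp^k)$ time given a loose tree-decomposition of $H$ of width $k$.*

*Proof.* By Lemmas 1 and 4, $z(\sigma^*)$ is the optimal cost, and the stored rules give an assignment attaining it. Tabulate the adjacencies between units and centers in $O(mp)$ time. Each of the rules counted in Theorem 1 can then be generated and evaluated in time polynomial in $k$. ∎

### 3.1. Complexity Analysis

**Corollary 1.** *Fix $b$ and $k\ge1$. With no decomposition supplied, MCP has an algorithm and an integral formulation of the following time and size:*

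*(a) $O(mp)$, if every block of $H$ has at most $b$ vertices;*

*(b) $O(mp^k)$, if deleting at most $k-1$ units turns $H$ into a forest;*

*(c) $O(mp^k)$, if $H$ has pathwidth at most $k$;*

*(d) $O(mp^{k+1})$, if $H$ has treewidth at most $k$.*

*Proof.* Part (a) follows from Lemma 3. For the other parts, the deleted set, path decomposition, or tree decomposition can be found in linear time [6, 7].

For (b), give each vertex of the forest a bag consisting of itself and the deleted units. Connect the bags along the forest, and connect its components arbitrarily. For (d), every tree decomposition is also a loose one.

Part (c) rests on the known comparison of largeur d'arborescence with pathwidth (see [5]), for which we give a construction. If $m\le k$, one bag suffices. Otherwise, normalize the path decomposition $B_1,\dots,B_\ell$ so that all bags have $k+1$ units and consecutive bags share $k$. Put $Z_j=B_j\cap B_{j+1}$ for $0<j<\ell$, and choose $k$-subsets $Z_0\subset B_1$ and $Z_\ell\subset B_\ell$.

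Form the path of bags $Z_0,\dots,Z_\ell$. Whenever $Z_{j-1}=Z_j$, attach to $Z_j$ a leaf whose bag is a different $k$-subset of $B_j$. Each $B_j$ is now the union of two adjacent bags, which gives (L2). Adjacent bags differ in at most one unit on each side, which gives (L3).

For (L1), a unit lying in exactly $B_a,\dots,B_{a'}$ with $a<a'$ occurs in $Z_a,\dots,Z_{a'-1}$. Any other bag containing it is attached to this path, directly or through an end bag $Z_0$ or $Z_\ell$ that also contains it. A unit lying only in $B_j$ occurs in a connected, nonempty subset of $Z_{j-1}$, $Z_j$, and the leaf attached at $Z_j$. ∎

The time in (d) can be lowered by algebraic methods. The *$k$-wise min-plus product* of $k$-dimensional arrays $A_1,\dots,A_k$ of side $p$ is the array

$$
A(s_1,\dots,s_k)=\min_s\sum_{j=1}^k A_j(s_1,\dots,s_{j-1},s_{j+1},\dots,s_k,s).
$$

Let $\mu_k(p)\ge p^k$ bound the time needed to compute it.

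**Proposition 1.** *For fixed $k\ge2$, if $H$ has treewidth at most $k$, then MCP is solved in $O(m\,\mu_k(p))$ time.*

*Proof.* Eliminate the units one at a time, turning the remaining neighborhood $Z$ of each eliminated unit into a clique. Choose the order so that always $|Z|\le k$. Maintain a collection of plan nodes, each with at most $k$ terminals forming a clique of the current graph. Initially there is one node for each unit and one, with an optional link, for each edge.

To eliminate $u$, take the nodes having $u$ as a terminal. Introduce their missing terminals from $Z$, join them, and forget $u$. At the end, join all remaining nodes. This gives a $(k+1)$-plan with $O(m)$ nodes.

More than $k$ terminals occur only when $Z=\{w_1,\dots,w_k\}$. In that case each node taken misses some $w_j$. First combine them into $k$ nodes, the $j$th having terminals $(Z\cup\{u\})\setminus\{w_j\}$; an empty group is represented by a node that only introduces these terminals. We evaluate the rest of the elimination in one step.

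There are constantly many choices of partitions and anchored parts in these $k$ nodes. If some part has two terminals, their labels agree, and we enumerate $O(p^k)$ labelings. Otherwise all parts are singletons, and the choice determines whether $u$ may be forgotten. Minimizing over the label $s$ of $u$ is then a single $k$-wise min-plus product, with $c_{us}$ added to one factor and infinite entries replaced by a large number. Minimizers are recovered by enumerating $s$ during the backward pass. ∎

Alman and Vassilevska Williams give a Las Vegas algorithm with expected time $\mu_2(p)=O(p^{2.998})$ for real entries [2, Theorem 2]. Hence MCP takes $O(mp^{2.998})$ expected time when $H$ has treewidth two. For algorithms computing the product when $k\ge3$, see [8, Theorem C.1].

## 4. FURTHER COMPLEXITY RESULTS

We now show that the exponents of our formulations cannot be lowered. We use three known facts.

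- A face of a polytope has no larger extension complexity than the polytope.
- Suppose that a matrix lists the values, at points of a polytope $Q$, of affine functions that are nonnegative on $Q$. Then its support is a union of at most $\operatorname{xc}(Q)+1$ combinatorial rectangles [15, 24].
- Any family of more than $j!(\ell-1)^j$ sets of size $j$ contains a *sunflower* of $\ell$ sets [12]. These are sets whose pairwise intersections all equal one *kernel*. What remains of a set after removing the kernel is its *petal*.

Let $Q$ be a polytope whose vertices $y^x$ are indexed by $x\in[q]^N$. We say that $Q$ *reads* a pair of coordinates $\{a,b\}$ if every indicator $[x_a=\theta,\ x_b=\theta']$ is an affine function of $y^x$.

The next lemma is a lifting argument in the spirit of [16]. Its proof uses Razborov's device of replacing a sunflower by its kernel [22].

**Lemma 5.** *Fix $N\ge d\ge1$ and $f:\{0,1\}^N\to\mathbb R_{\ge0}$ with $f(0)>0$. Assume that, for every set of fewer than $d$ coordinates, $f$ has a zero in which all these coordinates equal $0$. Assume also that $f$ is a sum of functions, each depending only on a pair read by $Q$. Then $\operatorname{xc}(Q)=\Omega(q^d/\log^Nq)$ as $q\to\infty$.*

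*Proof.* Identify $x$ with the set $\{(a,x_a):a\in[N]\}$. For $Y\subseteq[N]\times[q]$ put

$$
M(x,Y)=f\big([(1,x_1)\in Y],\dots,[(N,x_N)\in Y]\big).
$$

For fixed $Y$, this is an affine function of $y^x$ that is nonnegative on $Q$. Draw $x$ and $Y$ uniformly and independently. The event $x\cap Y=\emptyset$ has probability $2^{-N}$ and lies in the support of $M$. It suffices to prove that any rectangle $\mathcal X\times\mathcal Y$ in the support covers a part of this event of probability $O(q^{-d}\log^Nq)$.

For a subset $K$ of some $x$, say that $Y$ *protects* $K$ if $f(z)>0$ for every $z$ satisfying $z_a=[(a,\theta)\in Y]$ for all $(a,\theta)\in K$. Every $Y\in\mathcal Y$ protects every $x\in\mathcal X$.

Put $\ell=\lceil2^{N+1}N\ln q\rceil$ and start with $\mathcal K=\mathcal X$. While $\mathcal K$ contains a sunflower of $\ell$ sets that involve the same coordinates, replace these sets by their kernel. There are at most $q^N$ steps. At the end $|\mathcal K|\le2^NN!\,\ell^N$, and every $x\in\mathcal X$ contains a member of $\mathcal K$.

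In any one step the petals are disjoint and involve the same coordinates. Membership in $Y$ therefore gives them independent, uniform binary patterns. Call $Y$ *bad* if, in some step, some pattern appears on no petal. The probability of this is at most

$$
q^N2^N(1-2^{-N})^\ell\le2^Nq^{-N}.
$$

If all patterns appear and $Y$ protects the $\ell$ sets, then it protects their kernel. Indeed, any $z$ that agrees with $Y$ on the kernel agrees with $Y$ on one of the sets. Hence every $Y\in\mathcal Y$ that is not bad protects all of $\mathcal K$.

Now let $(x,Y)$ lie in the rectangle, with $x\cap Y=\emptyset$ and $Y$ not bad. Then $x$ contains some $K\in\mathcal K$ that is protected by $Y$ and disjoint from $Y$. The assumption on $f$ forces $|K|\ge d$. A fixed such $K$ lies in $x$ with probability at most $q^{-d}$. The probability covered is therefore at most $2^Nq^{-N}+2^NN!\,\ell^Nq^{-d}$. ∎

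If $Q$ reads all pairs, we may take the unique-disjointness function $f(z)=(z_1+\dots+z_N-1)^2$, as in [15]. It vanishes at every unit vector, so $d=N$ and

$$
\operatorname{xc}(Q)=\Omega(q^N/\log^Nq).\tag{3}
$$

**Theorem 3.** *Fix an integer $k\ge2$, a real $\varepsilon>0$, and a rational $\gamma\ge1$. There are families of instances with $p\to\infty$, in which every center is a leaf, with the following properties.*

*(a) Deleting $k-1$ units from $G$ leaves a caterpillar and isolated vertices, so that $\operatorname{la}(H)\le k$ and $G$ has pathwidth at most $k$. Moreover, $n=\Theta(p^\gamma)$ and $\operatorname{xc}(P(G,S))\ge np^{k-\varepsilon}$.*

*(b) $G$ has treewidth at most $k$, $n=\Theta(p^\gamma)$, and $\operatorname{xc}(P(G,S))\ge np^{k+1-\varepsilon}$.*

*(c) $G$ has exactly one cycle, $m=p$, and $\operatorname{xc}(P(G,S))=\Omega(np^2/\log^4n)$.*

*Proof.* We prove (a) and (b) together. Choose an integer $\beta>\max\{1,1/\varepsilon\}$ such that $\gamma\beta$ is an integer, and put $\alpha=\gamma\beta-1$ and $r=q^\alpha$.

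*The graph.* The *skeleton* consists of a path $v_0,\dots,v_r$ and $k-1$ further units $h_1,\dots,h_{k-1}$, the *hubs*. Attach pools of pendant centers: $L_0$ at $v_0$, $L_l$ at $h_l$, and $L_*$ at $v_r$. In (a), $L_*$ is a single center. Every other pool, and also $L_*$ in (b), is a copy of $[q]^\beta$. Identify $[r]$ with $[q]^\alpha$. This grouping of coordinates follows the clique reduction of [21].

A *slice* of a pool is a subset obtained by fixing one coordinate. A *probe* $(w,w',B)$ is a new unit adjacent only to the skeleton units $w$ and $w'$, and associated with a slice $B$.

- Add a probe $(h_l,w',B)$ for every hub $h_l$, every other skeleton unit $w'$, and every slice $B$ of $L_l$.
- In (b), also add a probe $(v_{j-1},v_j,B)$ for every $j\in[r]$ and every slice $B$ of $L_0$.

Then $p=\Theta(q^\beta)$ and $n=\Theta(q^{\alpha+1})=\Theta(p^\gamma)$. In (a), deleting the hubs leaves a caterpillar and isolated vertices. In (b), take the path of bags $\{v_{j-1},v_j,h_1,\dots,h_{k-1}\}$ and attach a bag of size at most three for each probe and each center. This is a tree decomposition of width $k$.

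*The face.* By setting variables to zero, restrict the label of $h_l$ to $L_l$, that of $v_0$ to $L_0$, that of $v_r$ to $L_*$, and those of the other path units to $L_0\cup L_*$. Call the resulting face $Q_0$.

In an assignment of $Q_0$, a path unit must reach its center while avoiding the hubs. It can only do so through all the path units that lie between it and that center. Hence there is a *position* $\kappa\in[r]$ such that $v_0,\dots,v_{\kappa-1}$ share a label $s_0\in L_0$ and $v_\kappa,\dots,v_r$ share a label $s_*\in L_*$. All positions and all choices of labels from the pools are possible. Each probe takes the label of either of its neighbors, independently of the other probes.

Consider a probe $g=(w,w',B)$, and let $L$ be the pool containing $B$. On $Q_0$, either $\lambda(w)=\lambda(w')$, or else $\lambda(w)\in L$ and $\lambda(w')\notin L$. Thus the inequalities

$$
y_{w's}\le y_{gs}\le y_{ws}\qquad(s\in L)
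$$

are valid on $Q_0$. Make the left inequality tight for $s\in B$ and the right one tight for $s\in L\setminus B$. Doing this for all probes defines a face $Q$. Its vertices are the assignments of $Q_0$ in which every probe satisfies

$$
\lambda(g)=\lambda(w')\ \text{ if }\lambda(w)\in B,\qquad \lambda(g)=\lambda(w)\ \text{ otherwise}.
$$

They are indexed by the position and one center from each pool, that is, by $x\in[q]^N$. Here $N=\alpha+k\beta$ in (a) and $N=\alpha+(k+1)\beta$ in (b).

*The face reads all pairs.* On its vertices,

$$
\begin{aligned}
[\kappa=j,\ s_0=s]&=y_{v_{j-1}s}-y_{v_js}&&(s\in L_0),\\
[\kappa=j,\ s_*=s]&=y_{v_js}-y_{v_{j-1}s}&&(s\in L_*),\\
[\lambda(h_l)=s]&=y_{h_ls}&&(s\in L_l).
\end{aligned}\tag{4}
$$

Sums of these expressions read every pair within the position or within one pool. They also read every pair between the position and $L_0$ or $L_*$.

Next, let $b$ be a coordinate that does not belong to $L_l$. By (4), $[x_b=\theta']$ is a linear combination of variables $y_{w's}$, where $w'\ne h_l$ is a skeleton unit and $s\notin L_l$. For the probe $g=(h_l,w',B)$ we have

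$$
y_{gs}=[\lambda(h_l)\in B]\;y_{w's}\qquad(s\notin L_l).
$$

Substituting $y_{gs}$ for $y_{w's}$ in this combination reads the pair formed by $b$ and any coordinate of $L_l$.

Only the pairs between $L_0$ and $L_*$ remain, and only in (b). For the probe $g=(v_{j-1},v_j,B)$ and $s\in L_*$,

$$
y_{gs}-y_{v_{j-1}s}=[\kappa=j,\ s_0\in B,\ s_*=s].
$$

Summing over $j$, and over $s$ in a slice of $L_*$, reads these pairs.

Now (3) applies. We have $q^N=\Theta(np^{k-1/\beta})$ in (a) and $q^N=\Theta(np^{k+1-1/\beta})$ in (b). Since $1/\beta<\varepsilon$, both claims hold for large $q$.

*Part (c).* Let $H$ be a cycle of length $2q$, and attach $q$ pendant centers to each of two antipodal units. Take the face on which both of these units use their own centers, say $x_1$ and $x_3$. On each half of the cycle the label changes at exactly one of $q$ edges; call these edges $x_2$ and $x_4$.

The vertices of the face are indexed by $x\in[q]^4$. As in (4), the face reads $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, and $\{4,1\}$. Put

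$$
f(z)=[z_1=z_2]+[z_2=z_3]+[z_3=z_4]+[z_4\ne z_1]-1.
$$

The four indicators cannot all vanish, so $f\ge0$, and $f(0)=2$. The function vanishes at $0100$, $0010$, and $1001$, and any two coordinates are both $0$ in one of these points. Lemma 5 with $d=3$ gives the bound $\Omega(q^3/\log^4q)$. ∎

Thus one edge added to a tree can destroy the linear size obtained in [3]. The next theorem locates the boundary exactly.

**Theorem 4.** *Let $\mathcal C$ be a minor-closed class of graphs, and consider all instances with $H\in\mathcal C$.*

*(a) If the blocks of the graphs in $\mathcal C$ have bounded size, MCP has an $O(mp)$ algorithm and an integral formulation of size $O(mp)$.*

*(b) Otherwise there is an infinite family of instances with*

$$\operatorname{xc}(P(G,S))=\Omega\big((mp)^{3/2}/\log^6(mp)\big).$$

*The exponent $3/2$ cannot be raised for the class of graphs with at most one cycle.*

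*Proof.* Part (a) is Corollary 1(a).

For (b), recall that for each $r\ge3$ every sufficiently large 2-connected graph has $C_r$ or $K_{2,r}$ as a minor [11, Proposition 9.4.2]. So $\mathcal C$ contains all cycles or all graphs $K_{2,r}$. In the first case apply Theorem 3(c).

In the second case, take two hubs $h_1,h_2$, each with a pool $[q]^3$, and no path. Add a probe $(h_1,h_2,B)$ for every slice $B$ of the first pool. Then $H=K_{2,3q}$ and $mp=\Theta(q^4)$. The face defined as in Theorem 3 has its vertices indexed by $[q]^6$. It reads pairs within a pool through the hub variables, and pairs between the pools through the probe variables. By (3), it needs $\Omega(q^6/\log^6q)$ inequalities.

Finally, let $H$ have at most one cycle. Corollary 1(b) gives a formulation of size $O(mp^2)$. Lemma 3 with $\tau\le m$ gives one of size $O(m^2p)$. The smaller of the two is $O((mp)^{3/2})$. ∎

Lower bounds for formulations need not carry over to algorithms. For treewidth two, Proposition 1 beats the bound of Theorem 3(b). A similar gain on the instances of Theorem 3(a) would have further consequences.

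In $(k+1)$-*Orthogonal Vectors* we are given sets $A_0,\dots,A_k$, each of $R$ vectors from $\{0,1\}^D$. The question is whether one vector can be chosen from each set so that their coordinatewise product is zero. The corresponding conjecture states that no algorithm takes time $R^{k+1-\varepsilon}D^{O(1)}$ with $\varepsilon>0$ [23]. Several neighboring hypotheses have recently been refuted (see [8]), so we state our result as a reduction.

**Theorem 5.** *Fix $k\ge2$ and $0<\varepsilon\le1$. Suppose that MCP with polynomially bounded integer costs can be solved in $O(np^{k-\varepsilon})$ time whenever deleting $k-1$ given units from $G$ leaves a caterpillar and isolated vertices. Then $(k+1)$-Orthogonal Vectors can be solved in $O(R^{k+1-\varepsilon}D)$ time.*

*Proof.* Use the skeleton of Theorem 3(a) with $r=R$ and no probes, and join each hub to $v_0$. Identify the pools $L_0,\dots,L_{k-1}$ with $A_1,\dots,A_k$. Skeleton units pay $(R+1)D+1$ for each label excluded in the definition of $Q_0$, and initially nothing for other labels.

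An assignment without excluded labels selects a position $\kappa$ and one vector from each of these pools. Let $\pi_\delta$ be the product of the entries of these $k$ vectors in coordinate $\delta$. Write $A_0=\{a_1,\dots,a_R\}$ and put $a_0=0$.

Given $j\in[R]$ and a box $B_0\times\dots\times B_{k-1}$ with $B_l\subseteq L_l$, a *tester* is a new unit adjacent to $v_{j-1}$ and to all hubs. It pays 1 for labels in $\bigcup_lB_l$ and 0 for all others. Testers become leaves when the hubs are deleted, so the description of the skeleton's labels on $Q_0$ remains valid. A tester may take the label of any neighbor. Its least cost is therefore 1 if $j\le\kappa$ and the selected vectors lie in the box, and 0 otherwise.

For every $j\in[R]$ and $\delta\in[D]$ proceed as follows.

- If $a_j[\delta]-a_{j-1}[\delta]=1$, add a tester for the box $\{\pi_\delta=1\}$.
- If $a_j[\delta]-a_{j-1}[\delta]=-1$, split $\{\pi_\delta=0\}$ into $k$ disjoint boxes, according to the first vector with entry zero. Add a tester for each box, and subtract 1 from the cost of $v_{j-1}$ for all labels in $L_0$.

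In every case the least contribution of $(j,\delta)$ is $[j\le\kappa]\,(a_j[\delta]-a_{j-1}[\delta])\,\pi_\delta$. Summing over $j$ and $\delta$ gives $\sum_\delta a_\kappa[\delta]\,\pi_\delta$, which lies between 0 and $D$. An assignment with an excluded label costs at least $(R+1)D+1-RD>D$. Hence the optimum is zero exactly when an orthogonal choice exists.

The instance has $n=O(RD)$ and $p=kR+1$, and it is built in $O(R^2D)$ time. Its costs are $O(RD)$ in absolute value, and they are polynomially bounded in $n$ after padding with $RD$ zero-cost pendant units at $v_0$. The assumed algorithm then gives the stated bound. ∎
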